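# Convolutional Networks of Cubic Depth Can Resist Small Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random convolutional network with $d$ channels and input dimension $N$. Daniely and Mehalel showed that at constant depth, an input $f$ with entries of order one has an adversarial example within distance $O(\|f\|/\sqrt N)$. Daniely had earlier obtained the weaker bound $O(\|f\|/\sqrt d)$, at every depth, for odd activations. We show that the stronger bound fails at large depth and that the weaker one is tight, already for the standard three-tap kernel. The transition occurs at depth $d^3$, up to factors that depend only on the domain and the kernel. We also construct a network of polylogarithmic depth, width and kernel size with an input whose distance to the decision boundary is at least $\|f\|/\operatorname{polylog}(N)$. The proofs rest on a finite-width effect: the gradient of a deep random linear convolutional network concentrates on a set of frequencies determined by the shape of its kernel.

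## 1 Introduction

An adversarial example for an input $f$ is a nearby input that a network classifies differently. A random linear classifier on $\mathbb R^N$ typically has one at distance about $\|f\|/\sqrt N$, so the relative size of the perturbation shrinks as the resolution grows. Many random networks are known to behave in the same way. We ask up to what depth this remains true for convolutional neural networks (CNNs).

### 1.1 Background and related work

For fully connected networks of constant depth, the scale $\|f\|/\sqrt N$ was established in [DS20, BCGT21, BBC21, MW23]. The work [BBC21] also shows that sufficiently deep ReLU networks can lose their adversarial examples by becoming nearly constant.

Odd activations rule out that collapse. For them, [Dan25] uses rotations of the $d$ input channels to find adversarial examples within distance $O(\|f\|/\sqrt d)$ at any depth, when $d$ is even. In a fully connected network $d=N$, so depth never improves on the linear classifier. In a CNN on a set of positions $G$ we have $N=d|G|$, and the bound is weaker by a factor $\sqrt{|G|}$.

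The work [DM26] removes this factor for smooth activations at constant depth: for every fixed $f$ with $\|f\|_\infty\le1$, a gradient step of length $O(1)$ changes the output sign with probability $0.95$. This leaves open whether the factor can be removed at all depths.

Fourier block diagonalization of convolutional layers is standard [SGL19, DM26], and [TS19] relates it to adversarial sensitivity. Frequency-dependent decay of covariance perturbations at infinite width is studied in [XBS+18]. The work [SOB+19] shows that expected squared gradients at initialization are largely independent of the architecture. The effect studied here appears neither at infinite width nor in expected squared gradients. It is closer to the difference between the Lyapunov exponents of real and complex Gaussian matrices [New86, For13].

### 1.2 Our contribution

We prove that the factor $\sqrt{|G|}$ cannot be removed at all depths. On a cycle, with offsets $\{-1,0,1\}$ and polynomial depth, some input is robust to every perturbation of length $c\sqrt{|G|}$. This holds for the identity and for a class of nonlinear activations that includes odd ones, so the bound of [Dan25] is tight. When $d\ge|G|$, it also holds for GELU, SiLU and centered softplus under Xavier initialization.

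We also locate the transition. The $O(1)$ gradient step of [DM26] succeeds up to depth $d^3$ and fails beyond it, up to factors that depend on the group and the kernel but not on $d$. For one family of kernels these factors are polylogarithmic in $|G|$.

The results have three limitations. They do not cover ReLU or the unscaled $\tanh$. For nonlinear activations, our upper bound requires the input entries to be below a small constant. Finally, the upper bound depends on the spectral gap of the kernel, so for three taps and $|G|\gg d$ the depths between roughly $d$ and $d^3$ remain undecided.

### 1.3 Paper organization

Section 2 defines the model, Section 3 states the results, and Section 4 outlines the proofs. Sections 5 and 6 analyze linear networks above and below the threshold. Section 7 passes to nonlinear networks. Section 8 derives the main theorems and verifies the examples.

## 2 Preliminaries

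### 2.1 Architecture

Let $G$ be a finite abelian group, written additively, with $|G|\ge3$. Let $S\subseteq G$ be a set of $n$ offsets. We identify a signal $x:G\to\mathbb R^d$ with a vector in $\mathbb R^N$, where $N=d|G|$. The network has $t\ge1$ convolutional layers:
$$(\Lambda_\ell x)(g)=\frac1{\sqrt n}\sum_{s\in S}W_{\ell,s}\,x(g+s),\qquad z_\ell=\Lambda_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad h_0=x.$$
Its output is $H(x)=\langle u,h_t(x)\rangle$. This is the model of [DM26] with equal widths, which their main theorem permits by the remark ending their Section 5.1. The distance to the decision boundary is
$$\operatorname{rad}(f)=\inf\{\|x-f\|:H(x)H(f)\le0\}.$$

The activation is $C^2$, with $\sigma(0)=0$, with $\sigma',\sigma''$ bounded, and with $\alpha:=\sigma'(0)>0$. We consider two types.

* **Type A:** $\sigma$ is the identity, or $9\|\sigma'\|_\infty^2<\alpha$. Set $R=\sqrt{|G|}$.
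* **Type B:** $\alpha<1$. Set $R=\sqrt{\min\{|G|,d\}}$.

The odd function $(z+\tanh z)/20$ has type A. GELU, SiLU and $\log\frac{1+e^z}2$ have type B. All four satisfy the assumptions of [DM26], as does the identity.

Positive constants $c,C$ may change from line to line. They depend only on $\sigma$ for type A, and only on $\sigma$ and $n$ for type B. In Sections 5 and 6 they are absolute.

### 2.2 Initialization of the network

All weights are independent. The entries of $W_{\ell,s}$ are $\mathcal N(0,1/d)$ and those of $u$ are $\mathcal N(0,1/N)$. Throughout, we assume
$$d\ge C_0\log^2(tN)\tag{1}$$
for a sufficiently large constant $C_0$. A union of $(tN)^{O(1)}$ events of probability $Ce^{-cd}$ then has probability below $10^{-4}$. We call such a union *negligible*.

We use the Hoeffding and Bernstein inequalities, concentration on the sphere, and nets as in [Ver18]. We also use that a standard Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+s$ with probability at most $e^{-s^2/2}$.

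### 2.3 Characters

For a character $\chi$ of $G$, let $\hat x(\chi)=|G|^{-1/2}\sum_gx(g)\overline{\chi(g)}$. Under this unitary transform, $\Lambda_\ell$ acts at $\chi$ by
$$W_\ell(\chi)=n^{-1/2}\sum_{s\in S}\chi(s)W_{\ell,s},$$
and $\Lambda_\ell^\top$ acts by $W_\ell(\chi)^*$. Define
$$\phi(\chi)=\frac1n\sum_{s\in S}\chi(s),\qquad\lambda=1-\max_{\chi\ne1}|\phi(\chi)|,\qquad q(\chi)=|\phi(\chi^2)|^2,\qquad\Omega_\eta=\{\chi:q(\chi)\le\eta\}.$$
We call $\chi$ *circular* if $q(\chi)=0$. Equivalently, the entries of $W_\ell(\chi)$ are circularly symmetric complex Gaussians. A real character has $q=1$.

For a set $\Omega$ closed under conjugation, let $P_\Omega$ be the orthogonal projection onto the real signals with frequencies in $\Omega$. Its diagonal entries all equal $|\Omega|/|G|$. Hence, for any number of channels,
$$\|P_\Omega x\|_\infty\le\sqrt{|\Omega|/|G|}\,\|P_\Omega x\|.\tag{2}$$
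Let $\mathcal K$ contain one character from each class $\{\chi,\bar\chi\}$, and write $P_\chi=P_{\{\chi,\bar\chi\}}$.

The *backward vectors* are $b_t=u$ and $b_{\ell-1}=\Lambda_\ell^\top b_\ell$. Thus $b_0$ is the gradient of the network with identity activation, and $b_\ell$ is independent of $\Lambda_1,\dots,\Lambda_\ell$. The law of each $b_\ell$ has two symmetries.

* *Sign symmetry.* It is invariant under $b\mapsto\sum_{\chi\in\mathcal K}\pm P_\chi b$. This orthogonal map commutes with the layers, so it can be absorbed into $u$.
* *Rotation symmetry.* It is invariant under applying one matrix $O\in O(d)$ at every position. This map can be absorbed into the weights of layer $\ell+1$, or into $u$.

## 3 Results

In the next two theorems, $a\in(0,1]$ is the same constant. For the identity activation, $a=1$. The first theorem is our main result.

**Theorem 3.1.** *Suppose that a circular character exists. Let $\eta\in(0,1]$ and $t\ge Cd^3\log|G|/\eta^2$. There is a deterministic input $f$ with $\|f\|_\infty\le a$ such that, with probability at least $0.95$,*
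$$\operatorname{rad}(f)\ge c\min\left\{\sqrt{|G|/|\Omega_\eta|},\ R\right\}.$$

The exponent $3$ cannot be lowered.

**Theorem 3.2.** *Let $t\le c\max\{d,\lambda^4d^3\}/\log^7|G|$, and fix $f\ne0$ with $\|f\|_\infty\le a$. With probability at least $0.95$, one gradient step of length $C\|f\|_\infty$ from $f$ changes the sign of $H$.*

The activation $z\mapsto\sigma(az)/a$ has the same type as $\sigma$, and its network computes $H(ax)/a$. For that activation, Theorem 3.2 therefore covers all nonzero inputs with $\|f\|_\infty\le1$.

Our first example is the standard kernel.

**Corollary 3.3.** *Let $G=\mathbb Z_m$ with $3\mid m$, and let $S=\{-1,0,1\}$. If $t\le cd^3/(m^8\log^7m)$, the conclusion of Theorem 3.2 holds. If $t\ge Cd^3\log m$, some $f$ with $\|f\|_\infty\le a$ satisfies, with probability at least $0.95$,*
$$\operatorname{rad}(f)\ge c\min\left\{\left(\frac t{d^3\log m}\right)^{1/8},\ R\right\}.$$

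Suppose that $t\ge Cd^3m^4\log m$, and that $\sigma$ has type A or $d\ge m$. Then $\operatorname{rad}(f)\ge c\sqrt m\ge c\|f\|/\sqrt d$. For odd activations this matches [Dan25], whose argument uses only oddness and invariance under channel rotations, and so applies to this model.

In our second example, the two depth bounds agree up to logarithms.

**Corollary 3.4.** *There are arbitrarily large groups $G$, with offset sets of size $O(\log|G|)$, such that the following holds for every activation of type A.*

1. *If $t\le cd^3/\log^{11}|G|$, the conclusion of Theorem 3.2 holds.*
2. *If $t\ge Cd^3\log^5|G|$, some $f$ with $\|f\|_\infty\le a$ has $\operatorname{rad}(f)\ge c\sqrt{|G|/\log|G|}$ with probability at least $0.95$.*

Taking $d=\Theta(\log^2|G|)$ gives a network of depth $O(\log^{11}N)$ with
$$\operatorname{rad}(f)\ge c\|f\|/\log^{3/2}N.$$
With $\sigma(z)=(z+\tanh z)/20$, constant depth is the only requirement of the main theorem of [DM26] that this network violates.

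The lower bounds come from the following property of products of random convolutions.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.1, with probability at least $0.99$,*
$$\|b_0-P_{\Omega_\eta}b_0\|\le e^{-c\eta t/d^2}\|b_0\|.$$

For three taps, the surviving frequencies are those near $\pm\pi/3$ and $\pm2\pi/3$. This happens even though $\mathbb E\|\hat b_0(\chi)\|^2=1/|G|$ for every character and every depth.

## 4 Proof sketch

Consider first the identity activation, for which $\operatorname{rad}(f)=|\langle b_0,f\rangle|/\|b_0\|$. The logarithm of $\|\hat b_0(\chi)\|^2$ is a sum of one increment per layer. It fluctuates on the scale $\sqrt{t/d}$. A noncircular character also loses at least about $q(\chi)/d^2$ per layer relative to a circular one. The accumulated loss $t/d^2$ overtakes the fluctuations at $t\approx d^3$.

Above this depth, $b_0$ concentrates on $\Omega_\eta$. An input with frequencies in $\Omega_\eta$ then faces a random linear classifier in dimension $d|\Omega_\eta|$ rather than $d|G|$. This gains a factor $\sqrt{|G|/|\Omega_\eta|}$ in distance.

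Below this depth, no fixed input can predict which frequencies will dominate. Set
$$\mathcal E=\sqrt{\frac{t\log^5|G|}{\max\{d,\lambda^4d^3\}}}.$$

**Lemma 4.1.** *For every fixed $v\in\mathbb R^N$, every $A>0$ and every $0\le\ell\le t$,*
$$\Pr\left[|\langle b_\ell,v\rangle|>A\frac{\|b_\ell\|\|v\|}{\sqrt N}\right]\le\min\left\{\frac{16}{A^2}+C\mathcal E,\ \frac{|G|}{A^2}\right\}.$$

For nonlinear activations we follow [BCGT21, BBC21, DM26] in showing that the gradient is nearly constant on a ball. Here the ball must have radius of order $R$, and the constants must not depend on depth. Write $\widetilde H=\alpha^{-t}H$.

**Lemma 4.2.** *There is a constant $a_0\in(0,1]$ such that, for every fixed $f$ with $\|f\|_\infty\le a_0$, with probability at least $0.99$,*
$$\|\nabla\widetilde H(x)-b_0\|\le\|b_0\|/10\qquad\text{whenever }\|x-f\|\le a_0R.\tag{3}$$

The signal decays geometrically with depth, and the nonlinear error in a layer is quadratic in the signal. The errors therefore form a convergent series, even after normalization by $\alpha^t$.

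## 5 Frequency selection in a deep linear network

### 5.1 One layer

The vectors $\hat b_\ell(\chi)$ are almost surely nonzero. Define
$$y_0(\chi)=\sqrt N\,\hat u(\chi),\qquad y_k(\chi)=\sqrt d\,\frac{\hat b_{t-k}(\chi)}{\|\hat b_{t-k+1}(\chi)\|}\quad(1\le k\le t).$$
Let $Y_k=\|y_k\|^2/d$ and $e_k=y_k/\|y_k\|$. Then
$$X(\chi):=\log\left(|G|\,\|\hat b_0(\chi)\|^2\right)=\sum_{k=0}^t\log Y_k(\chi).$$

For $k\ge1$ we have $y_k(\chi)=\sqrt d\,W_{t-k+1}(\chi)^*e_{k-1}(\chi)$. Condition on the *past*, meaning the steps before $k$. The $d$ vectors $(y_k(\chi)_i)_\chi$, for $i\in[d]$, are then independent copies of a centered Gaussian vector. Its covariance $K_k(\chi,\chi')=\mathbb E[y_k(\chi)_i\overline{y_k(\chi')_i}\mid\text{past}]$ is
$$K_0(\chi,\chi')=\mathbf 1_{\chi=\chi'},\qquad K_k(\chi,\chi')=\phi(\bar\chi\chi')\sum_{j=1}^de_{k-1}(\chi)_j\overline{e_{k-1}(\chi')_j}.\tag{4}$$
Since $y_k(\bar\chi)=\overline{y_k(\chi)}$, this determines all second moments.

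Fix $\chi$, and let $r_k=|K_k(\chi,\bar\chi)|\in[0,1]$. It is determined by the past.

**Lemma 5.1.** *On a possibly enlarged probability space,*
$$Y_k=\Gamma_k(1+r_kT_k),\qquad r_{k+1}\ge\sqrt{q(\chi)}\,T_k,$$
*where $\Gamma_k$ and $T_k$ are independent of each other and of the past. The variable $d\Gamma_k$ has the $\operatorname{Gamma}(d,1)$ law, and $(1+T_k)/2$ has the $\operatorname{Beta}(d/2,d/2)$ law.*

*Proof.* Each coordinate $y$ of $y_k$ conditionally satisfies $\mathbb E|y|^2=1$ and $|\mathbb Ey^2|=r_k$. After multiplication by a phase determined by the past, $y_k$ therefore equals
$$\sqrt{\frac{1+r_k}2}\,g+i\sqrt{\frac{1-r_k}2}\,g',$$
where $g,g'$ are independent standard Gaussian vectors, independent of the past. When $r_k=1$, we sample $g'$ separately.

Put $U=\|g\|^2/d$ and $U'=\|g'\|^2/d$, and let
$$\Gamma_k=\frac{U+U'}2,\qquad T_k=\frac{U-U'}{U+U'}.$$
Their laws and independence are the usual beta–gamma identity. Moreover,
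$$Y_k=\tfrac{1+r_k}2U+\tfrac{1-r_k}2U'=\Gamma_k(1+r_kT_k).\tag{5}$$
After the same change of phase, the real part of $d^{-1}\sum_j(y_k)_j^2$ is $\Gamma_k(r_k+T_k)$. By (4),
$$r_{k+1}=\sqrt{q(\chi)}\,\Big|\sum_j(e_k)_j^2\Big|\ge\sqrt{q(\chi)}\,\frac{r_k+T_k}{1+r_kT_k}\ge\sqrt{q(\chi)}\,T_k.\qquad\blacksquare$$

### 5.2 Many layers

*Proof of Theorem 3.5.* Let $\mu=\mathbb E\log\Gamma_0$ and $0<\beta\le1/2$. The second derivative of $s\mapsto\log\mathbb E\Gamma_0^s$ is $\sum_{j\ge0}(d+s+j)^{-2}\le2/d$ for $s\ge0$. Hence
$$\mathbb E\Gamma_0^\beta\le e^{\beta\mu+\beta^2/d},\qquad\operatorname{Var}(\log\Gamma_0)\le2/d.$$
The variable $T_0$ is symmetric, with $\mathbb ET_0^2=1/(d+1)$. The coefficients $\binom\beta{2j}$ are negative for all $j\ge1$. So for $r\in[0,1]$,
$$\mathbb E(1+rT_0)^\beta\le1-\frac{\beta(1-\beta)r^2}{2(d+1)}\le e^{-\beta r^2/(8d)}.$$
Conditioning successively and using Lemma 5.1, we obtain
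$$\mathbb E\exp\left(\beta X(\chi)+\frac\beta{8d}\sum_{k=0}^tr_k^2\right)\le\exp\big((t+1)(\beta\mu+\beta^2/d)\big).$$
Choose $\beta=\sqrt{d\log|G|/t}$, which is at most $1/2$. By Markov's inequality, except with probability $0.003/|G|$,
$$X(\chi)\le(t+1)\mu+C\sqrt{\frac{t\log|G|}d}-\frac1{8d}\sum_{k=0}^tr_k^2.\tag{6}$$

The density of $T_0$ is at most $\sqrt d$, so $\Pr[T_0\ge1/(4\sqrt d)]\ge1/4$. By Hoeffding's inequality, except with probability $e^{-t/32}$, at least $t/8$ of $T_0,\dots,T_{t-1}$ are this large. Lemma 5.1 then gives
$$\sum_{k=0}^tr_k^2\ge\frac{q(\chi)t}{128d}.\tag{7}$$

For a circular character $\chi_0$, every $r_k$ is zero, so $X(\chi_0)=\sum_k\log\Gamma_k$. By Chebyshev's inequality, $X(\chi_0)\ge(t+1)\mu-C\sqrt{t/d}$ with probability at least $0.997$.

Combine this with (6), (7) and a union bound. With probability at least $0.99$, every $\chi\notin\Omega_\eta$ satisfies
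$$X(\chi)-X(\chi_0)\le C\sqrt{\frac{t\log|G|}d}-\frac{\eta t}{1024d^2}\le-\frac{\eta t}{2048d^2},$$
by the assumption on $t$. Summing over these characters gives
$$\|b_0-P_{\Omega_\eta}b_0\|^2\le|G|\,e^{-\eta t/(2048d^2)}\|b_0\|^2.$$
The factor $|G|$ is absorbed because $\eta t/d^2\ge Cd\log|G|$. ∎

## 6 Linear networks below the threshold

We compare $(X(\chi))_{\chi\in\mathcal K}$ with independent Gaussians by Lindeberg replacement. Softmax test functions are used for this purpose in [CCK13, BO18]. Smoothing by the increments already replaced is a classical device; see [Bol82].

### 6.1 Distinct frequencies are nearly uncorrelated

Let $\kappa_k=\max_{\chi\ne\chi'}|K_k(\chi,\chi')|$, where the maximum is over all characters.

**Lemma 6.1.** *For every $k$, we have $\mathbb E\kappa_k^2\le\min\{1,\ C\log|G|/(\lambda^2d)\}$.*

*Proof.* The bound $1$ follows from (4). For the other bound, let
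$$\widehat K(\chi,\chi')=\frac1d\sum_iy_k(\chi)_i\overline{y_k(\chi')_i},\qquad\epsilon_k=\max_{\chi,\chi'}|\widehat K(\chi,\chi')-K_k(\chi,\chi')|.$$
Bernstein's inequality and a union bound give $\mathbb E\epsilon_k^2\le C\log|G|/d$.

Let $o$ be the inner product of $e_k(\chi)$ and $e_k(\chi')$. Then $\widehat K(\chi,\chi')=o\sqrt{Y_k(\chi)Y_k(\chi')}$. Since $|o|\le1$ and $|Y_k-1|\le\epsilon_k$ at every character, we have $|o-\widehat K(\chi,\chi')|\le\epsilon_k$. By (4),
$$\kappa_{k+1}\le(1-\lambda)(\kappa_k+2\epsilon_k),\qquad\kappa_0=0.$$
Iterating and applying the triangle inequality in $L^2$ proves the claim. ∎

Put $\nu_\chi=2$ for real characters and $\nu_\chi=1$ otherwise. Let $\Delta_k=(\log Y_k(\chi))_{\chi\in\mathcal K}$, and let $\mathbb E_k$ denote expectation given the past.

**Lemma 6.2.** *With $\delta_k=\kappa_k^2/d+1/d^2$, uniformly over $\chi,\chi',\chi''\in\mathcal K$,*
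$$\mathbb E_k\Delta_k(\chi)=-\frac{\nu_\chi}{2d}+O(\delta_k),\qquad\mathbb E_k[\Delta_k(\chi)\Delta_k(\chi')]=\frac{\nu_\chi\mathbf 1_{\chi=\chi'}}d+O(\delta_k),$$
$$\mathbb E_k[\Delta_k(\chi)\Delta_k(\chi')\Delta_k(\chi'')]=O(\delta_k),\qquad\mathbb E_k\|\Delta_k\|_\infty^4=O\left(\frac{\log^2|G|}{d^2}\right).$$

*Proof.* All moments in this proof are conditional. The variable $D_\chi=Y_k(\chi)-1$ is an average of $d$ independent centered subexponential variables. Thus $\|D_\chi\|_{L^p}\le C\sqrt{p/d}$ for $1\le p\le d$. Independence across coordinates gives $\mathbb E_k[D_\chi D_{\chi'}D_{\chi''}]=O(d^{-2})$. Wick's formula gives
$$\mathbb E_k[D_\chi D_{\chi'}]=\frac{|K_k(\chi,\chi')|^2+|K_k(\chi,\overline{\chi'})|^2}d=\frac{\nu_\chi\mathbf 1_{\chi=\chi'}+O(\kappa_k^2)}d.$$
By (5) and convexity, for integers $1\le p\le d/4$,
$$\mathbb E_kY_k^{-p}\le\mathbb EU^{-p}=\prod_{j=1}^p(1-2j/d)^{-1}\le2^p.$$

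The error in the Taylor polynomial of degree $j-1$ for $\log(1+D_\chi)$ is at most $|D_\chi|^j\max\{1,1/Y_k(\chi)\}$. Take $j=4$ and expand the products in the statement. By Hölder's inequality, every term of total degree at least four contributes $O(d^{-2})$. This proves the first three estimates.

Taking $j=1$ gives $\|\Delta_k(\chi)\|_{L^p}\le C\sqrt{p/d}$ for $p=4\lceil\log|G|\rceil$. The last estimate follows from $\mathbb E_k\|\Delta_k\|_\infty^4\le|G|^{4/p}\max_\chi\|\Delta_k(\chi)\|_{L^p}^4$. ∎

### 6.2 Gaussian comparison

Let the variables $\widetilde\Delta_k(\chi)\sim\mathcal N(-\nu_\chi/(2d),\nu_\chi/d)$ be independent of each other and of the network. They satisfy the estimates of Lemma 6.2 with $\kappa_k=0$. Put $\widetilde X=\sum_{k=0}^t\widetilde\Delta_k$. For weights $w_\chi\ge0$, define on $\mathbb R^{\mathcal K}$
$$F(x)=\frac{\sum_\chi w_\chi e^{x_\chi}}{\sum_\chi(1+w_\chi)e^{x_\chi}}.$$

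**Lemma 6.3.** *For all such weights, $|\mathbb EF(X)-\mathbb EF(\widetilde X)|\le C\mathcal E$.*

*Proof.* Let $p(x)$ be the probability vector proportional to $((1+w_\chi)e^{x_\chi})_\chi$, so that $F=\sum_\chi\frac{w_\chi}{1+w_\chi}p_\chi$. Let $I$ have law $p$, and let $\chi_*$ be its most likely value.

A partial derivative of order $j\ge1$ of $p_\chi$ is a joint cumulant of $j+1$ indicators of values of $I$. These cumulants are unchanged when $\mathbf 1_{I=\chi}$ is replaced by $\zeta_\chi=\mathbf 1_{I=\chi}-\mathbf 1_{\chi=\chi_*}$. Note that $\sum_\chi|\zeta_\chi|=2\cdot\mathbf 1_{I\ne\chi_*}$. Expanding the cumulants into moments gives, for $1\le j\le4$,
$$\|\nabla^jF\|_1\le C(1-p_{\chi_*})\le C\sum_\chi p_\chi(1-p_\chi).\tag{8}$$
Here $\|\cdot\|_1$ is the sum of the absolute values of the entries of a tensor.

Let $F_k(x)=\mathbb EF(x+\sum_{j>k}\widetilde\Delta_j)$. The random part of coordinate $\chi$ of the argument is $\sqrt{\nu_\chi(t-k)/d}\,g_\chi$, with $g$ standard Gaussian. Gaussian integration by parts gives
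$$\sqrt{\frac{t-k}d}\ \mathbb E\sum_\chi p_\chi(1-p_\chi)\le\mathbb E\sum_\chi g_\chi p_\chi\le\mathbb E\max_\chi g_\chi\le\sqrt{2\log|G|}.$$
By (8), the quantity $M_k=\sup_x\max_{1\le j\le4}\|\nabla^jF_k(x)\|_1$ is at most $C\min\{1,\sqrt{d\log|G|/(t-k)}\}$. Hence $\sum_kM_k\le C\sqrt{td\log|G|}$.

Writing $X_{<k}=\sum_{j<k}\Delta_j$, we have
$$\mathbb EF(X)-\mathbb EF(\widetilde X)=\sum_{k=0}^t\mathbb E\left[F_k(X_{<k}+\Delta_k)-F_k(X_{<k}+\widetilde\Delta_k)\right].$$
Expand both terms to third order at $X_{<k}$ and condition on the past. By Lemmas 6.1 and 6.2, the $k$th summand has absolute value at most
$$CM_k\left(\frac{\mathbb E\kappa_k^2}d+\frac{\log^2|G|}{d^2}\right)\le\frac{CM_k\log^2|G|}{\max\{d,\lambda^2d^2\}}.$$
Summing over $k$ gives $C\mathcal E$. ∎

Let $\pi_\chi(x)=e^{x_\chi}/\sum_{\chi'\in\mathcal K}e^{x_{\chi'}}$.

**Lemma 6.4.** *For every $\chi\in\mathcal K$, we have $\mathbb E\pi_\chi(\widetilde X)\le4/|G|$.*

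*Proof.* If all characters are real, symmetry gives $1/|G|$. Otherwise the real characters form a proper subgroup, so $\mathcal K$ contains at least $|G|/4$ nonreal characters. Symmetry proves the claim for each of them.

For a real $\chi$, remove the other real characters from the denominator of $\pi_\chi$. Write $\widetilde X(\chi)=Z+Z'$, where $Z,Z'$ are independent and distributed as a nonreal coordinate. The resulting ratio is concave in $e^{Z'}$, whose mean is $1$. By Jensen's inequality, replacing $e^{Z'}$ by $1$ can only increase its expectation. Symmetry now applies again. ∎

*Proof of Lemma 4.1.* We treat $\ell=0$; the general case is the same argument with fewer layers. Assume $v\ne0$.

Apply independent random signs and a Haar random $O\in O(d)$ to $b_0$. By Section 2.3 this preserves its law, and it also preserves each $\|P_\chi b_0\|$. For fixed signals $b,v'$,
$$\mathbb E_O\langle Ob,v'\rangle^2=\frac1d\Big\|\sum_gb(g)v'(g)^\top\Big\|_F^2\le\frac{\|b\|^2\|v'\|^2}d.$$
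The random signs remove the cross terms between frequencies. By Markov's inequality, the probability in question is therefore at most $\mathbb E\min\{1,Q\}$, where
$$Q=\frac{|G|}{A^2}\sum_{\chi\in\mathcal K}\frac{\|P_\chi b_0\|^2}{\|b_0\|^2}\cdot\frac{\|P_\chi v\|^2}{\|v\|^2}\le\frac{|G|}{A^2}.$$
This proves the second bound.

For the first, take $w_\chi=2|G|\|P_\chi v\|^2/(A^2\|v\|^2)$. Since $\|P_\chi b_0\|^2/\|b_0\|^2\le2\pi_\chi(X)$, we have $Q\le\sum_\chi w_\chi\pi_\chi(X)$. The inequality $\min\{1,s\}\le2s/(1+s)$ then gives $\min\{1,Q\}\le2F(X)$. Finally, $F\le\sum_\chi w_\chi\pi_\chi$, so Lemmas 6.3 and 6.4 yield
$$2\,\mathbb EF(X)\le\frac8{|G|}\sum_\chi w_\chi+C\mathcal E=\frac{16}{A^2}+C\mathcal E.\qquad\blacksquare$$

## 7 Gradient robustness at large depth

Lemma 4.2 is trivial for the identity activation, so we exclude that case. Choose $\gamma$ with $\alpha<\gamma<\sqrt\alpha<1$, taking $\gamma=3\|\sigma'\|_\infty$ for type A. Choose $\omega>1$ so that
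$$\theta:=\gamma^2\omega/\alpha<1.$$
The constant $a_0$ is taken sufficiently small, and the constants $C$ in this section do not depend on it. We write $\odot$ for the entrywise product.

### 7.1 The backward and forward passes

**Lemma 7.1.** *With probability at least $0.999$, for all $0\le\ell\le t$,*
$$\|b_\ell\|\le\omega^\ell\|b_0\|,\qquad\|b_\ell\|_\infty\le\|b_\ell\|/\sqrt{|G|}.$$

*Proof.* Given $b_\ell$, the vector $b_{\ell-1}(g)$ has law $\mathcal N(0,v_gI/d)$, where $v_g=\frac1n\sum_s\|b_\ell(g-s)\|^2$. Outside a negligible event, $\|b_{\ell-1}(g)\|^2\ge v_g/\omega^2$ for all $g$ and $\ell$. Since $\sum_gv_g=\|b_\ell\|^2$, the first claim follows.

Let $L=\log(tN)$, and let $b_{\ell,j}\in\mathbb R^G$ be channel $j$ of $b_\ell$. Sign symmetry, (2) and Hoeffding's inequality give
$$|b_{\ell,j}(g)|^2\le CL\|b_{\ell,j}\|^2/|G|.$$
Next, view $b_\ell$ as a $|G|\times d$ matrix $B$. On the unit sphere, $v\mapsto\|Bv\|$ is $\|b_\ell\|$-Lipschitz and has mean at most $\|b_\ell\|/\sqrt d$. Rotation symmetry and concentration give
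$$\|b_{\ell,j}\|^2\le CL\|b_\ell\|^2/d.$$
For large $C$, each instance of these inequalities fails with probability at most $10^{-4}/(tN)$. A union bound and (1) finish the proof. ∎

**Lemma 7.2.** *Fix $f$ with $s:=\|f\|_\infty\le a_0$, and write $z_\ell=z_\ell(f)$. With probability at least $0.997$, for all $1\le\ell\le t$,*
$$\max_g\|z_\ell(g)\|\le2s\sqrt d,\qquad\|z_\ell\odot b_\ell\|\le C\ell s\gamma^\ell\|b_\ell\|,\qquad\|z_\ell\odot z_\ell\|\le C\ell s^2\gamma^{2\ell}\sqrt N.$$

*Proof.* Let $E_\ell$ be the event $\max_g\|h_\ell(g)\|\le s\gamma^\ell\sqrt d$. The event $E_0$ holds. Condition on $b_\ell$ and on a value of $h_{\ell-1}$ satisfying $E_{\ell-1}$. Then $z_\ell(g)\sim\mathcal N(0,v_gI)$ with $v_g\le s^2\gamma^{2\ell-2}$.

For $Z\sim\mathcal N(0,v)$, the variables $\sigma(Z)^2/v$ are uniformly subexponential. Their means tend to $\alpha^2<\gamma^2$ as $v\to0$. For small $a_0$, Bernstein's inequality thus gives both $E_\ell$ and the first claim, except with probability $C|G|e^{-cd}$. The union of these failures is negligible.

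Under the same conditioning,
$$\mathbb E\|z_\ell\odot b_\ell\|^2\le s^2\gamma^{2\ell-2}\|b_\ell\|^2,\qquad\mathbb E\|z_\ell\odot z_\ell\|^2\le3Ns^4\gamma^{4\ell-4}.$$
By Markov's inequality, each remaining claim fails with probability at most $10^{-4}/\ell^2$ when $C$ is large. Sum over $\ell$. ∎

### 7.2 Uniform decay of the Jacobian

Up to a phase, $W_\ell(\chi)=c_1V+ic_2V'$, where $c_1^2+c_2^2=1$ and $V,V'$ have independent $\mathcal N(0,1/d)$ entries. Outside a negligible event, all these real matrices and all the $W_{\ell,s}$ have norm at most $2.1$. Consequently,
$$\|\Lambda_\ell\|\le3,\qquad\|W_{\ell,s}\|\le3\qquad\text{for all }\ell,s.\tag{9}$$

This suffices for type A. For type B we bound blocks of layers. Call a set of coordinates *$\epsilon$-sparse* if it contains at most $\epsilon d$ channels at each position. Call a diagonal matrix $D$ *$\epsilon$-good* if $\|D\|\le\|\sigma'\|_\infty$ and its diagonal entries are within $\epsilon$ of $\alpha$ outside an $\epsilon$-sparse set.

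**Lemma 7.3.** *For type B, there are constants $k\in\mathbb N$ and $\epsilon>0$ such that the following holds outside a negligible event. For every $k$ consecutive layers, relabeled $1,\dots,k$, and all $\epsilon$-good matrices $D_1,\dots,D_k$,*
$$\|D_k\Lambda_k\cdots D_1\Lambda_1\|\le\gamma^k.$$

*Proof.* We first prove two estimates, for arbitrary constants $k$ and $\epsilon\in(0,1)$. Outside a negligible event, every product $M$ of $1\le j\le k$ consecutive layers satisfies
$$\|M\|\le2e^{3\sqrt j},\qquad\|\Pi M\Pi'\|\le5\cdot3^jn^{j/2}\sqrt{\epsilon\log(e/\epsilon)},\tag{10}$$
for all coordinate projections $\Pi,\Pi'$ onto $\epsilon$-sparse sets.

For a unit vector $v\in\mathbb C^d$, the variable $\|W_\ell(\chi)v\|^2$ is a convex combination of two normalized chi-squared variables, as in (5). For integer $p$, its $p$th moment is at most $\prod_{i=0}^{p-1}(1+2i/d)\le e^{p^2/d}$. With $p=\lceil d/\sqrt j\rceil$, independence of the layers gives
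$$\Pr\left[\|M(\chi)v\|>e^{3\sqrt j}\right]\le e^{jp^2/d-6p\sqrt j}\le e^{-5d}.$$
A union bound over a $1/2$-net of size $5^{2d}$ and over $\chi$ proves the first estimate.

For the second, expand $M$ as $n^{-j/2}$ times a sum of $n^j$ operators. Each is a translation combined with a matrix $W_{j,s_j}\cdots W_{1,s_1}$. It suffices to bound the submatrices of these products with at most $\epsilon d$ rows and columns.

Fix the rows and columns, and condition on the first $j-1$ layers. Their product, restricted to the chosen columns, has rank at most $\epsilon d$. On (9) its norm is at most $3^{j-1}$. The chosen rows of $W_{j,s_j}$, restricted to the range of that product, form a Gaussian matrix with both dimensions at most $\epsilon d$. Its norm exceeds $2\sqrt\epsilon+3\sqrt{\epsilon\log(e/\epsilon)}$ with probability at most $(e/\epsilon)^{-9\epsilon d/2}$. There are at most $(e/\epsilon)^{2\epsilon d}$ choices of rows and columns. This proves (10).

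Now write $D_i=\alpha I+A_i+B_i$, where $\|A_i\|\le\epsilon$ and $B_i$ is diagonal, has $\epsilon$-sparse support, and has norm at most $2\|\sigma'\|_\infty$. Expand the product into $3^k$ terms. The terms with no factor $A_i$ and at most one factor $B_i$ have total norm at most
$$2\alpha^ke^{3\sqrt k}+8k\|\sigma'\|_\infty\alpha^{k-1}e^{6\sqrt k}.$$
Since $\alpha<\gamma$, we can fix $k$ so that this is at most $\gamma^k/2$.

Every other term contains a factor $A_i$ or a factor of the form $B_iMB_{i'}$. By (9) and (10), the norms of these terms tend uniformly to zero with $\epsilon$. Choose $\epsilon$ so that their sum is at most $\gamma^k/2$. ∎

Let $D_\ell(x)=\operatorname{diag}(\sigma'(z_\ell(x)))$. The Jacobian of $z_\ell$ is
$$J_\ell(x)=\Lambda_\ell D_{\ell-1}(x)\Lambda_{\ell-1}\cdots D_1(x)\Lambda_1.$$

**Lemma 7.4.** *Assume (9), the event of Lemma 7.2 and, for type B, the event of Lemma 7.3. Then $\|J_\ell(x)\|\le C\gamma^\ell$ for all $\ell$ and all $x$ with $\|x-f\|\le a_0R$.*

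*Proof.* For type A, (9) gives $\|J_\ell(x)\|\le3\gamma^{\ell-1}$.

For type B, split $J_\ell(x)$ into blocks of $k$ layers and use (9) on the remainder. This gives a constant $C_1$ with $\|J_\ell(x)\|\le C_1\gamma^\ell$ whenever $D_1(x),\dots,D_{\ell-1}(x)$ are $\epsilon$-good.

Suppose inductively that they are good throughout the ball. Integrating along segments gives $\|z_\ell(x)-z_\ell(f)\|\le C_1a_0\sqrt d$, since $R\le\sqrt d$. At each position $g$, Lemma 7.2 then yields
$$\sum_{i=1}^d|\sigma'(z_\ell(x)(g)_i)-\alpha|^2\le\|\sigma''\|_\infty^2(C_1+2)^2a_0^2d\le\epsilon^3d,$$
provided $a_0$ is small. Thus $D_\ell(x)$ is also $\epsilon$-good throughout the ball. ∎

### 7.3 Summing the nonlinear errors

Let $\rho(z)=\sigma(z)-\alpha z$, so that $|\rho'(z)|\le C|z|$ and $|\rho(z)|\le Cz^2$. We have
$$\langle b_\ell,h_\ell\rangle=\alpha\langle b_{\ell-1},h_{\ell-1}\rangle+\langle b_\ell,\rho(z_\ell)\rangle.$$
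Telescoping gives the exact identity
$$\widetilde H(x)=\langle b_0,x\rangle+\sum_{\ell=1}^t\alpha^{-\ell}\langle b_\ell,\rho(z_\ell(x))\rangle.\tag{11}$$

*Proof of Lemma 4.2.* The events of this section hold together with probability at least $0.99$. On them, for $\|x-f\|\le a_0R$,
$$\|\rho'(z_\ell(x))\odot b_\ell\|\le C\|z_\ell(f)\odot b_\ell\|+C\|b_\ell\|_\infty\|z_\ell(x)-z_\ell(f)\|\le C\ell a_0\gamma^\ell\omega^\ell\|b_0\|.$$
Here we used Lemmas 7.1, 7.2 and 7.4, and $R\le\sqrt{|G|}$. Differentiating (11),
$$\|\nabla\widetilde H(x)-b_0\|\le\sum_{\ell=1}^t\alpha^{-\ell}\|J_\ell(x)\|\,\|\rho'(z_\ell(x))\odot b_\ell\|\le Ca_0\|b_0\|\sum_{\ell\ge1}\ell\theta^\ell.$$
This is at most $\|b_0\|/10$ for small $a_0$. ∎

## 8 Deriving the main results

We start with Theorem 3.2, whose proof fixes $a$.

*Proof of Theorem 3.2.* Put $s=\|f\|_\infty$. We first show that, with probability at least $0.96$,
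$$|\widetilde H(f)|\le C_2s\|b_0\|\tag{12}$$
for a constant $C_2\ge1$. For the identity activation this is Lemma 4.1.

Otherwise, let $v_0=f$ and $v_\ell=\rho(z_\ell(f))$. Each $v_\ell$ is independent of $b_\ell$. Apply Lemma 4.1 to it with $A\theta^{-\ell/2}$ in place of $A$. Use the first bound of that lemma while $\theta^\ell\ge1/|G|$, and the second afterwards. The total failure probability is at most
$$C/A^2+C\mathcal E\log|G|.$$
By the assumption on $t$, this is below $0.03$ for a large constant $A$. On the events of Lemmas 7.1 and 7.2, identity (11) now gives
$$|\widetilde H(f)|\le A\|b_0\|\Big(s+Cs^2\sum_{\ell\ge1}\ell\theta^{\ell/2}\Big),$$
which proves (12).

Set $a=a_0/(2C_2)$, so that a step of length $2C_2s$ stays in the ball of (3). For the identity, (3) holds everywhere and we set $a=1$. On the event (3), the derivative of $\widetilde H$ in the unit direction of $\nabla\widetilde H(f)$ is at least $0.7\|b_0\|$ throughout the ball. Step against the gradient if $H(f)\ge0$, and along it otherwise. The output moves by at least $1.4C_2s\|b_0\|$, so by (12) its sign changes. ∎

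*Proof of Theorem 3.1.* Starting from $\Omega=\Omega_\eta$, add classes $\{\chi,\bar\chi\}$ one at a time, if necessary, until $r:=\sqrt{|G|/|\Omega|}\le R$. Since $|\Omega_\eta|\ge2$, each addition at most doubles $|\Omega|$. Hence
$$r\ge2^{-1/2}\min\left\{\sqrt{|G|/|\Omega_\eta|},\ R\right\}.$$

Write $P=P_\Omega$ and $\epsilon=1/160$. Let $\xi\sim\mathcal N(0,I_N)$ be independent of the network, and define entrywise
$$f_\xi=a\sin(\epsilon rP\xi).$$
Every entry of $rP\xi$ is standard Gaussian. Let $e=Pb_0/\|Pb_0\|$. By (2), $\|e\|_\infty\le1/r$.

Call the pair consisting of the network and $\xi$ *typical* if:

1. $\|b_0-Pb_0\|\le\|b_0\|/10$;
2. (3) holds with $f=f_\xi$;
3. $|\langle\xi,e\rangle|\le3$;
4. $\|rP\xi\odot e\|\le10$.

The first two conditions each fail with probability at most $0.01$, by Theorem 3.5 and Lemma 4.2. The third fails with probability below $0.003$. The fourth fails with probability at most $0.01$, because $\mathbb E_\xi\|rP\xi\odot e\|^2=1$.

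Fix a typical pair. For $0\le s\le6$,
$$\frac d{ds}f_{\xi+se}=a\epsilon r\,v_s,\qquad v_s=\cos(\epsilon rP\xi+\epsilon rse)\odot e.$$
We have $\|v_s\|\le1$, so this path stays within $6a\epsilon r\le a_0R$ of $f_\xi$. The inequality $|1-\cos z|\le|z|$ gives
$$\|v_s-e\|\le\epsilon(10+6r\|e\|_\infty)\le0.1.$$
Also $\langle b_0,e\rangle=\|Pb_0\|\ge0.9\|b_0\|$. Together with (3), these imply
$$\frac d{ds}\widetilde H(f_{\xi+se})\ge0.7\,a\epsilon r\|b_0\|.\tag{13}$$

Now condition on the network and on the component of $\xi$ orthogonal to $e$. The remaining coordinate $\langle\xi,e\rangle$ is standard Gaussian. Consider its values for which the pair is typical and
$$|\widetilde H(f_\xi)|\le0.007\,a\epsilon r\|b_0\|.$$
Any two such values differ by at most $6$. Applying (13) from the smaller one shows that they differ by at most $0.02$. This set of values therefore has Gaussian measure below $0.008$.

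So with probability greater than $0.95$, the pair is typical and $|\widetilde H(f_\xi)|>0.007\,a\epsilon r\|b_0\|$. By (3), $\widetilde H$ is then $1.1\|b_0\|$-Lipschitz on the ball of radius $a_0R$ around $f_\xi$. Hence
$$\operatorname{rad}(f_\xi)\ge0.006\,a\epsilon r.$$
By Fubini's theorem, some fixed $\xi$ satisfies this with probability at least $0.95$ over the network. ∎

*Proof of Corollary 3.3.* For $\chi(g)=e^{i\vartheta g}$, with $\vartheta\in\frac{2\pi}m\mathbb Z$,
$$\phi(\chi)=\frac{1+2\cos\vartheta}3,\qquad q(\chi)=\frac{(1+2\cos2\vartheta)^2}9.$$
Thus $\lambda\ge c/m^2$, and Theorem 3.2 gives the first claim.

The character with $\vartheta=2\pi/3$ is circular. The function $1+2\cos2\vartheta$ has four zeros on the circle, all simple, so $|\Omega_\eta|\le C(1+m\sqrt\eta)$. Theorem 3.1 with $\eta=\sqrt{Cd^3\log m/t}$ gives the second claim. ∎

*Proof of Corollary 3.4.* Let $j\ge3$, $k=2^{j-1}$ and $G=\mathbb Z_3^k\times\mathbb Z_2^j$. Then $|G|=2k3^k$, so $k=\Theta(\log|G|)$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb Z_3^k$, indexed modulo $k$. Put
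$$V=\{\mathbf e_i,\ \mathbf e_i+\mathbf e_{i+1}:i\in[k]\},\qquad S=\big((V\cup-V)\times\{0\}\big)\cup\big(\{0\}\times\mathbb Z_2^j\big).$$
We have $|V|=2k$ and $|S|=6k$.

The characters are $\chi(x,y)=e^{2\pi i\,\xi\cdot x/3}(-1)^{\zeta\cdot y}$. Let $p(\xi)$ be the fraction of $v\in V$ with $\xi\cdot v=0$. Direct summation gives
$$\phi(\chi)=p(\xi)-\tfrac13\mathbf 1_{\zeta\ne0},\qquad q(\chi)=p(\xi)^2.$$
If $\zeta\ne0$, then $|\phi(\chi)|\le2/3$. If $\zeta=0$ and $\xi\ne0$, then $0\le\phi(\chi)\le1-1/(2k)$. Hence $\lambda\ge1/(2k)$, and Theorem 3.2 gives the first claim.

Next, $p(\xi)=0$ exactly when every $\xi_i$ and every $\xi_i+\xi_{i+1}$ is nonzero. In $\mathbb Z_3$ this means $\xi=\pm(1,\dots,1)$. All other $\xi$ have $p(\xi)\ge1/(2k)$. For $\eta=1/(5k^2)$, the set $\Omega_\eta$ therefore consists of exactly $4k$ characters, all circular. Theorem 3.1 gives the second claim. ∎
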